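\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ga}{\Gamma_{\mathrm{abs}}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\Cr}{C_{\mathrm{r}}}
\newcommand{\hb}{\bar h}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Error Bounds for Monotone Meshfree Hamilton--Jacobi--Bellman Schemes\\ on Curved Polyhedra with Inconsistent Corner Rows}
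\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an algebraic error bound for monotone meshfree schemes for Hamilton--Jacobi--Bellman (HJB) equations with controlled diffusion on curved Lipschitz polyhedra of any dimension, re-entrant edges and vertices included. The equation is uniformly parabolic, with compact controls and Lipschitz data. The walls reflect normally, or obliquely under a condition of completely-$\mathcal S$ type, and they may contain exits. The rows next to the edges and vertices need no consistency. Any local averaging rule is allowed there, provided that a fixed fraction of its weight escapes to nodes a fixed number of mesh widths inside the domain. The error at every node is then at most $C(h+\sqrt{\Delta t})^s$, with an exponent $s>0$ that is not explicit. The nodes need not be separated, and $\Delta t$ is not tied to $h$. The escape condition cannot be dropped. For a constant diffusion matrix and normal reflection on a polygon, we determine exactly when all copy rules converge without it. On a floor plan with axis-parallel walls, this happens if and only if the matrix is diagonal.
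\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic control in a building, a network of queues or any other region bounded by several walls leads to a Hamilton--Jacobi--Bellman (HJB) equation with reflection on a domain with edges. The same equation is the backward half of a mean field game. Its solution is in general only H\"older continuous at the edges, and a numerical scheme has to do something at the nodes next to them, where no boundary condition has a classical meaning.

Monotone, stable and consistent schemes converge when a comparison principle holds \cite{BS}. Rates are known in the whole space \cite{Kr,BJ} and with Dirichlet data \cite{DK,XY2}, and for uniformly elliptic or parabolic equations convexity can be dispensed with \cite{CS,Tu}. With reflection, convergence has been proved on smooth domains \cite{CCDS,XY1}. The finite element analysis on polytopes in \cite{JJ} assumes comparison. At corners, comparison was proved by Dupuis and Ishii \cite{DI} under restrictive conditions on the reflection. For reflected Brownian motion with constant data on convex polyhedra, the completely-$\mathcal S$ condition and its extensions give uniqueness in law \cite{TW,DW}, and uniqueness in turn gives convergence of approximations, without a rate \cite{KW}. We know of no rate for a fully nonlinear equation with reflection on a domain with re-entrant edges.

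Wang and Peng \cite{WP} recently built a monotone scheme on scattered planar clouds from positive stencils \cite{Se,YT}, mirror rows at the walls, and copy rows near the vertices. A copy row sets the value at a node equal to that at a nearby node, and approximates nothing. They prove convergence off the vertices of a polygon for a constant isotropic diffusion, and leave open curved obstacles and rates for nonsmooth solutions. Their copy rows are harmless because normally reflected Brownian motion does not reach a vertex \cite{VW}. This fails for anisotropic diffusions. The process can then reach the vertex and return to it infinitely often, and the defect of the copy row is incurred at every return.

We show that inconsistent corner rows still give an algebraic rate if they let the discrete process escape, and that they can destroy convergence if they do not. Table~\ref{tab} compares the settings.

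\begin{table}[ht]
\centering\footnotesize
\caption{Convergence results for monotone schemes. The result of \cite{WP} allows quadratic Hamiltonians, which are not covered here.}\label{tab}
\begin{tabular}{llll}
\toprule
Ref. & Domain & Boundary condition & Result\\
\midrule
\cite{Kr,BJ} & whole space & none & rate\\
\cite{DK,CS,Tu,XY2} & bounded & Dirichlet & rate\\
\cite{CCDS,XY1} & smooth & oblique & convergence\\
\cite{JJ} & polytope & mixed & convergence, comparison assumed\\
\cite{WP} & polygon & normal, exits & convergence off the vertices, isotropic diffusion\\
This paper & curved polyhedron & oblique, exits & rate at every node, controlled diffusion\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An error bound up to the edges.} For uniformly parabolic HJB equations with compact controls and Lipschitz data, on curved polyhedra with admissible reflection, the error is at most $C(h+\sqrt{\Delta t})^s$ at every node (Theorem~\ref{thm:main}). No regularity of the solution is assumed.
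\item \textbf{An escape condition in place of consistency.} The corner rows may be arbitrary local averages that give a fixed weight to sufficiently deep nodes. Rows meeting all hypotheses exist on every fine cloud (Proposition~\ref{prop:rows}).
\item \textbf{The exact scope of unrestricted copy rows.} For a constant diffusion matrix and normal reflection on a polygon, escape can be dropped if and only if one explicit number is the same on all sides (Theorem~\ref{thm:polygon}).
\end{enumerate}

The main device is a penalization that measures the error against the local oscillation of the solution, with a weight that grows slowly toward an edge. It takes the place of the Krein--Rutman arguments used for linear problems in cones \cite{BP,KwW,TW}, and it is related to ratio estimates of boundary Harnack type. We also use the Ishii--Lions method \cite{IL}, absorption by scaling as in \cite{Si}, and the principle of \cite{CS} that interior regularity produces an algebraic rate.

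\section{Domain and equation}\label{sec:eq}

A \emph{polyhedral cone} $K\subset\R^d$, $d\ge2$, is the closed epigraph, in some orthonormal frame, of a continuous, piecewise linear, positively homogeneous function. It need not be convex. Its boundary is divided into finitely many \emph{faces}. Each is a finite union of closed convex polyhedral cones of dimension $d-1$ in one hyperplane, and two faces meet in dimension at most $d-2$. The \emph{edge} $S$ is the largest subspace whose translations preserve $K$ and every face, and $d-\dim S$ is the \emph{codimension} of $K$.

Near $y\in K$, the cone and its faces coincide with a translate of a \emph{tangent cone} $K_y$, with edge $S_y$. The codimension of the point $y$ is that of $K_y$. It is $0$ in the interior, where $K_y=\R^d$, and $1$ inside a face. Since $S_y\supset S+\R y$, points off $S$ have smaller codimension than $K$.

\begin{definition}[Admissible reflection]\label{def:adm}
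Vectors $\gamma_l$ attached to the faces of $K$ are \emph{admissible} if for every $y\in\partial K$ there are $e,p\in S_y^\perp$ such that $K_y+e'\subset K_y$ for all $e'$ near $e$, and
\[
p\cdot e>0,\qquad p\cdot\gamma_l>0\quad\text{for every face through }y.
\]
\end{definition}

The inward normals are always admissible: take for $e$ and $p$ the projection onto $S_y^\perp$ of the direction of the epigraph. In an orthant, every completely-$\mathcal S$ reflection matrix \cite{TW} is admissible. The notion is invariant under linear changes of variables.

We write $X=(t,x)$ and $\|X\|=|t|^{1/2}+|x|$, and make the following assumptions.
\begin{enumerate}
\item[(H1)] \emph{Domain.} $\Omega$ is a bounded domain whose boundary is a finite union of closed faces $\Gamma_l$, each carrying a field $\gamma_l\in C^3(\R^d;\R^d)$. Every $x\in\partial\Omega$ has a $C^4$ chart that sends $x$ to $0$, $\overline\Omega$ to a polyhedral cone, faces to faces, and the vectors $\gamma_l(x)$ to admissible vectors.
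\item[(H2)] \emph{Exit.} $\Ga$ is a relatively open, possibly empty, subset of $\partial\Omega$. For some $c>0$, all $x\in\overline{\Ga}$ and all $r\le c$, the set $\Ga\cap B(x,r)$ contains $\partial\Omega\cap B(x',cr)$ for some $x'\in\partial\Omega$.
\item[(H3)] \emph{Coefficients.} $\cA$ is a compact metric space. The functions $a^\alpha(X),b^\alpha(X),f^\alpha(X)$ are continuous in $\alpha\in\cA$, and $a^\alpha$ is symmetric with $\lambda I\le a^\alpha\le\lambda^{-1}I$. These functions and the datum $g$ are bounded by $A_0$ and $A_0$-Lipschitz for $\|\cdot\|$.
\end{enumerate}
On the exit the fields $\gamma_l$ are only auxiliary. Let $\Gc$ be the set of boundary points of codimension at least $2$. With $\cD:=(\{T\}\times\overline\Omega)\cup\{(t,x):t\le T,\ x\in\overline{\Ga}\}$, the problem is
\begin{equation}\label{eq:hjb}
\begin{aligned}
F[u]:=-\partial_tu+\sup_{\alpha\in\cA}\bigl\{-\tr(a^\alpha D^2u)-b^\alpha\cdot\nabla u-f^\alpha\bigr\}&=0&&\text{in }\Omega,\\
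\gamma_l\cdot\nabla u&=0&&\text{on }\Gamma_l\setminus\overline{\Ga},\\
u&=g&&\text{on }\cD.
\end{aligned}
\end{equation}

\paragraph{Solution concept.}
We extend the data by their values at $t=0$ to $t>-1$. A solution is a bounded continuous function on $(-1,T]\times\overline\Omega$, equal to $g$ on $\cD$, such that off $\cD$
\begin{equation}\label{eq:visc}
\min\Bigl\{F[\varphi],\ \min_{l:\,x\in\Gamma_l}(-\gamma_l\cdot\nabla\varphi)\Bigr\}\le0
\end{equation}
at every local maximum of $u-\varphi$ with $\varphi$ smooth. At a local minimum, the minima in \eqref{eq:visc} become maxima and the inequality is reversed \cite[Sec.~7]{CIL}. Existence and uniqueness will be obtained along the way.

\section{Monotone schemes on a point cloud}

\subsection{Row construction}

Let $\{x_i\}\subset\overline\Omega$ be a finite cloud, $z_{ij}:=x_j-x_i$, $\Delta t=T/N_t$ and $t_n=n\Delta t$. Set $U_i^{N_t}=g(T,x_i)$. For $n<N_t$, each node carries either the \emph{data row} $U_i^n=g(t_n,x_i)$ or a row
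\begin{equation}\label{eq:scheme}
\sup_{\alpha\in\cA}\Bigl\{\vartheta\,\frac{U_i^n-U_i^{n+1}}{\Delta t}-\sum_jw_j\,(U_j^n-U_i^n)-\vartheta f^\alpha(t_n,x_i)\Bigr\}=0 .
\end{equation}
The numbers $\vartheta\ge0$ and $w_j\ge0$ depend on $n$ and $i$, and continuously on $\alpha$.

\begin{definition}[Row types]
Fix a mesh parameter $h>0$ and a constant $\Cr\ge1$. All weights vanish for $|z_{ij}|>\Cr h$, and each node has one of four types.
\begin{enumerate}
\item[(P)] A \emph{PDE row} has $\vartheta=1$, $w_j=0$ for $|z_{ij}|>h$, and
\[
\Bigl|\sum_jw_jz_{ij}-b^\alpha\Bigr|+\Bigl|\tfrac12\sum_jw_jz_{ij}\otimes z_{ij}-a^\alpha\Bigr|\le\Cr h\quad\text{at }(t_n,x_i).
\]
\item[(R)] A \emph{wall row}, at a node within $\Cr h$ of a face $\Gamma_l$, has
\[
\vartheta+\Bigl|\sum_jw_jz_{ij}-\gamma_l(x_i)\Bigr|+\sum_jw_j|z_{ij}|^2\le\Cr h .
\]
\item[(C)] A \emph{corner row}, at a node within $\Cr h$ of $\Gc$, has $\vartheta=0$ and $\sum_jw_j=1$.
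\item[(D)] A \emph{data row} is allowed at a node within $\Cr h$ of $\Ga$.
\end{enumerate}
\end{definition}

For bounded drifts, the positive-Laplacian and fan rows of \cite{WP} are of type (P). A mirror row of \cite{WP}, divided by its ghost moment, is a wall row for the normal direction, and a copy row is a corner row with a single weight. We impose two hypotheses.
\begin{enumerate}
\item[(H4)] \emph{Rows.} Nodes at distance at least $h$ from $\partial\Omega$ are of type (P), and nodes within $h$ of $\Ga$ are of type (P) or (D). For every choice of controls, a chain of positive weights leads from each node to a data row or to a row with $\vartheta>0$.
\item[(H5)] \emph{Escape.} Every corner row gives total weight at least $1/\Cr$ to nodes at distance at least $R_0h$ from $\partial\Omega$.
\end{enumerate}
The number $R_0\ge1$ is fixed in Theorem~\ref{thm:main}. No moment of a corner row is prescribed.

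\begin{proposition}[Constructibility]\label{prop:rows}
Assume \textup{(H1)--(H3)} and fix $R_0$. There are $c,\Cr>0$ such that, for small $h$, every cloud with fill distance at most $ch$ carries rows satisfying \textup{(H4)} and \textup{(H5)}, in which each corner row copies a node of type \textup{(P)}.
\end{proposition}

\begin{proof}
The pairs $(0,a)$ with $\lambda I\le a\le\lambda^{-1}I$ lie in the interior of the convex cone generated by the pairs $(\xi,\frac12\xi\otimes\xi)$, $|\xi|<\frac12$. By compactness finitely many $\xi$ suffice, and the inclusion survives small perturbations of them. So at a node of depth at least $h$, the pair $(hb^\alpha,a^\alpha)$ is a nonnegative combination of such pairs with $\xi=z_{ij}/h$. The coefficients of least norm are continuous in $\alpha$, and divided by $h^2$ they give a row (P).

Give data rows to the other nodes within $h$ of $\Ga$. Consider a remaining node farther than $C_1h$ from $\Gc$, next to $\Gamma_l$. The field $\gamma_l$ points uniformly inward, so for $1\ll C_2\ll C_1$ the point $x_i+C_2h\gamma_l(x_i)$ has depth at least $2h$. It is a convex combination of nodes within distance $h$ of it, and the coefficients divided by $C_2h$ give a row (R) with $\vartheta=0$. Every other node copies a nearest node of depth at least $R_0h$, which is within $O(h)$ because $\Omega$ is Lipschitz.
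\end{proof}

\subsection{Solvability and stability}

Under (H4), the matrix of each fixed policy is a weakly chained diagonally dominant $Z$-matrix, hence a nonsingular M-matrix. So \eqref{eq:scheme} has a unique solution, given by Howard's iteration \cite{BMZ}. Comparison with functions of $t$ alone gives
\begin{equation}\label{eq:stab}
|U_i^n|\le A_0(1+T).
\end{equation}

\section{The error bound and the role of escape}

Write $\hb:=h+\sqrt{\Delta t}$.

\begin{theorem}[Error bound at every node]\label{thm:main}
Assume \textup{(H1)--(H3)}. Then \eqref{eq:hjb} has a unique solution $u$. There is $R_0$, depending only on $\Omega$, the fields $\gamma_l$ and $\lambda$, such that every scheme satisfying \textup{(H4)} and \textup{(H5)} obeys
\[
\max_{n,i}\,\bigl|U_i^n-u(t_n,x_i)\bigr|\le C\,\hb^{\,s}.
\]
The constants $C$ and $s>0$ depend only on $\Omega$, the $\gamma_l$, $\Ga$, $T$, $\lambda$, $A_0$ and $\Cr$.
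\end{theorem}

\begin{proof}[Sketch]
If no such bound holds, there are errors $\ve=\hb^{o(1)}$ along a sequence. We show that the limit of $(U-u)/\ve$ is a subsolution of an extremal problem with a strong maximum principle, which is contradictory. In the interior and on the faces, this follows from the Evans--Krylov theorem and doubling of variables.

At an edge we argue by induction on the codimension. To $U-u$ we add $\kappa(|y|)$ times the deviation of $u$ from its trace on the edge, where $|y|$ is the distance to the edge and $\kappa$ increases slowly, from a negligible value to almost $1$, as $|y|$ decreases. A maximum very close to the edge is excluded by the maximum principle for $U$, and this is the only place in this argument where escape enters. At any other maximum, the strong maximum principle forces the blow-up of $u$ to have one sign. The blow-up vanishes on the edge, so it is zero, against its normalization. The same argument applied to $u$ and its translates shows that $u$ is Lipschitz along the edge, which the induction needs. The details are in Appendices~\ref{app:A}--\ref{app:C}.
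\end{proof}

The next result shows what happens without (H5).

\begin{theorem}[Corner rows without escape]\label{thm:polygon}
Let $\Omega$ be a simple polygon with normal reflection and no exit. Let $a$ be a constant positive definite matrix and $b=f=0$. On the $l$th side, let $n_l$ be the inward unit normal, $\tau_l$ the positively oriented unit tangent, and $T_l:=n_l\cdot a^{-1}\tau_l$.
\begin{enumerate}
\item[(i)] If all $T_l$ are equal, then for every Lipschitz $g$, all schemes satisfying \textup{(H4)} with a fixed $\Cr$ converge to $u$ locally uniformly off the vertices as $\hb\to0$.
\item[(ii)] Otherwise there is a Lipschitz $g$ with the following property. Every family of clouds with fill distance tending to zero carries schemes satisfying \textup{(H4)} with a fixed $\Cr$, in which each corner row copies a node of type \textup{(P)}, such that $\limsup_{\hb\to0}U<u$ on a nonempty open subset of $(0,T)\times\Omega$.
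\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
In case (i), a logarithmic barrier removes the vertices, as in \cite{WP}. In case (ii), some vertex has a positive Varadhan--Williams exponent \cite{VW}. We let all nodes near it copy one PDE node whose stencil consists of these copies. The value there never leaves its terminal datum, and a barrier carries this error into the domain. See Appendix~\ref{app:D}.
\end{proof}

If the walls are parallel to the axes, then $T_l=\pm(a^{-1})_{12}$, with opposite signs on horizontal and vertical sides. Any nonzero correlation $a_{12}$ therefore gives case (ii), even on a square.

\section{Conclusion}

Under (H1)--(H5), monotone meshfree schemes converge at an algebraic rate up to the edges and vertices of a curved polyhedron. Consistency is needed in the interior and on the faces, and at the edges it is replaced by a condition that can be checked row by row. In the algorithm of \cite{WP}, that condition amounts to choosing the source of each copy row deep enough.

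The exponent $s$ comes from a compactness argument, and we do not identify its best value. The proof uses uniform ellipticity, compact controls, convexity in the Hessian, and the compatibility of terminal and exit data. It concerns the HJB equation alone, not the coupled mean field game.

\appendix

\section{Maximum principles in a cone}\label{app:A}

\subsection{Local problems and rescaling}

From now on time is reversed. The equation is then forward on $0<t<T+1$, and $\cD$ contains $\{t=0\}$. Changing the sign of $u$ turns the supremum into an infimum. We allow both forms, so statements on subsolutions also cover supersolutions. In either form the following holds.
\begin{enumerate}
\item[$(\star)$] If $U$ is a classical or discrete subsolution at $X$ and $v$ is a classical solution at $Y$, then for some control $\alpha$ the linear inequality ``$\le0$'' holds for $U$ at $X$ and the linear inequality ``$\ge0$'' holds for $v$ at $Y$.
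\end{enumerate}
We write $\limsup^*$ for the upper half-relaxed limit and pass to subsequences without relabeling. A subsolution is set to $-\infty$ off the grid and after the last time under consideration.

Fix a cone $K$ with edge $S$ and admissible vectors $\gamma_l^0$, and let $e,p$ be as in Definition~\ref{def:adm} at $y=0$, with $|e|=1$. Put $\Sigma:=\R\times S$, and write $X=Z+y$ with $Z\in\Sigma$ and $y\in K\cap S^\perp$. Let $r\circ X:=(r^2t,rx)$, and let
\[
Q_r(X):=\{(t',x'):|t'-t|<r^2,\ |x'-x|<r,\ x'\in K\},\qquad Q_r^-(X):=Q_r(X)\cap\{t'\le t\}.
\]

A \emph{local problem} is the equation with its reflecting conditions on a relatively open subset of $\R\times K$, with a fixed ellipticity constant. Its \emph{size} is the largest of $\sup|b|$, $\sup|f|$, the Lipschitz constants of $a,b,f$, and the norms $\|\gamma_l-\gamma_l^0\|_{C^3}$. A sequence of problems is \emph{flat} if the sizes tend to zero. The \emph{distance} of two problems with the same controls and form is the supremum of the differences of their $a,b,f,\gamma_l$.

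To \emph{rescale} $U$ at $Z$ with scale $r\le1$ and amplitude $N$ is to form $(U(Z+r\circ X)-\mathrm{const})/N$. This multiplies $b$ by $r$, $f$ by $r^2/N$, and all Lipschitz constants by a further factor $r$. It divides $h$ and $\hb$ by $r$, and preserves the row types, (H4) and (H5). By Taylor's formula, a $C^3$ change of variables also preserves them, after $h$, $\Cr$, $R_0$ and $\lambda$ are changed by factors that depend on the chart.

We fix a finite atlas whose charts are so small that, in each, the same vectors $e,p$ serve for the values of the $\gamma_l$ at all of its points. Only finitely many triples $(K_y,e,p)$ then occur.

\begin{lemma}[Recentering]\label{lem:zoom}
Let $x_n\in K$ and $r_n>0$. Along a subsequence, there are a tangent cone $K'$ of $K$ and points $z_n$ with $|x_n-z_n|=O(r_n)$ such that, on each bounded set, $(K-z_n)/r_n$ and its faces coincide with $K'$ and its faces for large $n$.
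\end{lemma}

\begin{proof}
If $|y_n|=O(r_n)$, project $x_n$ onto $S$. Otherwise $r_n/|y_n|\to0$ and $y_n/|y_n|\to y\notin S$. Apply the statement, by induction on the codimension, to $K_y$ with the points $y_n/|y_n|-y$ and the radii $r_n/|y_n|$.
\end{proof}

So any sequence of problems as in Section~\ref{sec:eq}, rescaled in a chart near points $x_n$ with scales $r_n\to0$ and amplitudes at least $r_n$, has a flat subsequence on a fixed admissible cone.

\subsection{The extremal problem}

Let $\cM(M):=\max\{\tr(aM):\lambda I\le a\le\lambda^{-1}I\}$. An upper semicontinuous $W$ with values in $[-\infty,\infty)$ is an \emph{extremal subsolution} if at each finite local maximum of $W-\varphi$,
\begin{equation}\label{eq:ext}
\partial_t\varphi\le\cM(D^2\varphi),\quad\text{or}\quad\gamma_l^0\cdot\nabla\varphi\ge0\text{ for some face through the point}.
\end{equation}
We say \emph{above $c$} if this is required only where $W>c$. The class is closed under positive multiples and under upper half-relaxed limits that are locally bounded above. It is also closed under setting $W=-\infty$ for $t>t_0$, which is the limit of subtracting $j((t-t_0)^+)^3$.

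At a point of codimension $1$, the second alternative in \eqref{eq:ext} always holds. Otherwise we could add $\epsilon x_d-Mx_d^2$ to $\varphi$, where $x_d$ is the distance to the face, $\epsilon$ is small and $M$ is large, and violate both. The same applies to local problems.

\begin{lemma}[Strong maximum principle]\label{lem:smp}
Let $I$ be an open interval, let $D\subset K$ be relatively open with $D\cap\intr K$ connected, and let $W$ be an extremal subsolution on $I\times D$.
\begin{enumerate}
\item[(i)] $W(X)$ is the upper limit of $W$ along interior points tending to $X$.
\item[(ii)] If $W$ attains a finite maximum over $\{t\le t_0\}$ at time $t_0$, then it is constant on $\{t\le t_0\}$. It suffices that $W$ be a subsolution above some level below that maximum.
\item[(iii)] If $\gamma_l^0\cdot q\ge0$ for all $l$, then $W+q\cdot x$ is an extremal subsolution. If these inequalities are strict, it is not a finite constant near any point of codimension $1$.
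\item[(iv)] Let $E\subset D$ be compact and $B\subset\{t<t_0\}$ be open and nonempty. There is $C$, independent of $W$, such that $W\le1$ and $\max_EW(t_0,\cdot)\ge0$ imply $\sup_BW\ge-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise, for some $c$, the set $\{W>c\}$ meets an open set, and only in boundary points. Take one of these points with least codimension as origin and pass to its tangent cone. Near $0$ we then have $\{W>c\}\subset\Sigma$. For large $M$, the function $W-M(t^2+|x|^2)$ has a local maximum relative to $\Sigma$ at a point where $W>c$. Since $W\le c$ off $\Sigma$, this point is a local maximum of $W-\varphi$ for
\[
\varphi=M(t^2+|x|^2)-M'p\cdot x-M''(p\cdot x)^2
\]
and all $M',M''$. For large $M',M''$ this contradicts \eqref{eq:ext}.

(ii) Cut $W$ off after $t_0$. The limit of $j(W-\max W)$ is an extremal subsolution, equal to $0$ on the contact set and to $-\infty$ elsewhere. By (i), there are interior contact points arbitrarily near the given one. The interior strong maximum principle \cite{DL} spreads the maximum to all earlier interior points, and upper semicontinuity gives the rest.

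(iii) The first claim is immediate. For the second, test $W$ with $-q\cdot x$.

(iv) If $\sup_BW_j\le-j$, then $\limsup^*(W_j-1)/j$ contradicts (ii).
\end{proof}

\subsection{Corner rows}

A grid function is an \emph{$A$-subsolution above $c$} if, at each grid point where it exceeds $c$, it satisfies the linear inequality of some row of type (P), (R) or (C), with $\lambda I\le a\le\lambda^{-1}I$ and $|b|,|f|,|\gamma_l-\gamma_l^0|\le A$. The row must be of type (P) at depth at least $h$, and must satisfy (H5) if it is of type (C).

\begin{proposition}[Escape gives the corner condition]\label{prop:limit}
There is $R_0$, depending only on $\lambda$ and the triples $(K_y,e,p)$, with the following property. If $U_n$ are $A_n$-subsolutions above $c$, locally uniformly bounded above, and $A_n,\hb_n\to0$, then $W:=\limsup^*U_n$ is an extremal subsolution above $c$.
\end{proposition}

The corresponding statement for viscosity subsolutions of a flat sequence is the usual stability property.

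\begin{proof}
Suppose $W-\varphi$ has a strict local maximum at $0$, with $W(0)>c$, and both alternatives in \eqref{eq:ext} fail. By Taylor's formula, for large $n$,
\begin{equation}\label{eq:notPR}
U_n-\varphi\text{ has no local maximum near $0$ at a row of type (P) or (R) with }U_n>c .
\end{equation}
This settles codimensions $0$ and $1$. Let $K$ have codimension at least $2$, and assume the result off $\Sigma$.

\emph{Step 1: removing time.} Increasing $\varphi$ slightly, we may take $\varphi=\varphi_1(t)+\varphi_2(x)$ with $\varphi_1(0)=\varphi_2(0)=0$. Let $V_n(x)$ be the maximum of $U_n-\varphi_1$ over the grid times in a small fixed interval about $0$. If $c'<W(0)$ is close to $W(0)$, $x$ is near $0$ and $V_n(x)>c'$, then the maximizing time is close to $0$. So $V_n$ is a time-independent subsolution above $c'$, with a bounded source in place of $f$. We may assign it the time step $h^2$.

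Put $M:=|\log h|^{1/4}$, $\varsigma:=M^{-2}$ and
\[
\Pi(x):=M^{-1}\bigl((p\cdot x-Mh)^+\bigr)^{1-\varsigma}.
\]
Since $\Pi\to0$, the function $V_n-\varphi_2+\Pi$ has maxima at nodes $\hat x\to0$, with $V_n(\hat x)\to W(0)$. Let $\rho:=\dist(\hat x,S)$.

\emph{Step 2: the case $\rho/h\to\infty$.} Let $Mh/\rho\to r_0\in[0,\infty]$. Rescale $V_n-V_n(\hat x)$ at the projection of $\hat x$ onto $S$, with scale $\rho$. The amplitude is $\rho+M^{-1}\rho^{1-\varsigma}$ if $r_0<\infty$, and $\rho$ otherwise. By induction, the upper limit $W'$ is an extremal subsolution off $\Sigma$. With $q:=-\nabla\varphi_2(0)$, the function
\[
W'+m_1q\cdot x+m_2(p\cdot x-r_0)^+
\]
attains its maximum over $K\setminus S$ at some $\hat y$. Here $m_1,m_2\ge0$, $m_1+m_2=1$, and the last term is absent, with $m_2=0$, if $r_0=\infty$.

Let $\ell\in\{0,\,p\cdot x-r_0\}$ be a branch of the positive part that is active at $\hat y$. By Lemma~\ref{lem:smp}(ii) and (iii), $W'+m_1q\cdot x+m_2\ell$ is constant, $m_1=0$ and $\ell=0$. Then $W'$ is constant and $(p\cdot x-r_0)^+\le0$ on $K$, which contradicts $p\cdot e>0$.

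\emph{Step 3: the case $\rho=O(h)$.} Now $\Pi(\hat x)=0$, so
\[
E:=(V_n-\varphi_2)(\hat x)-(V_n-\varphi_2)\ge\Pi\ge0 .
\]
By \eqref{eq:notPR}, the row at $\hat x$ is a corner row, and it gives $\sum_jw_jE(x_j)\le Ch$. By (H5) there is a node $x'$ of depth at least $R_0h$, within $O(h)$ of $\hat x$, with
\begin{equation}\label{eq:deep}
E(x')\le Ch .
\end{equation}

We contradict this with a barrier. Write $(x-x')/(R_1h)=\xi e+z$ with $z\perp e$. Fix $k$ so large that the cone $\{\xi\ge k|z|\}$ translates $K$ into itself and $p$ is positive on it off its vertex. Put
\[
\varrho:=\xi-k\bigl(\sqrt{1+|z|^2}-1\bigr),\qquad\psi:=\exp(\mu\varrho)-\exp(-\mu).
\]
In the variables $(\xi,z)$, the derivatives of $\varrho$ are bounded and $|\nabla\varrho|\ge1$. So every PDE row satisfies
\[
\sum_jw_j(\psi_j-\psi_i)\ge\frac{\exp(\mu\varrho)}{(R_1h)^2}\Bigl(\lambda\mu^2-C\mu-\frac{C\mu^3}{R_1}-o(1)\Bigr)\ge\frac{\exp(\mu\varrho)}{(R_1h)^2},
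\]
once $\mu$ and then $R_1\ge\mu$ are large. These choices do not depend on $\Cr$. Take $R_0\ge(k+1)R_1+1$. Then every point of $\{\varrho>-1\}$ has depth at least $h$, so its nodes are of type (P), and $\sum_jw_j(E_j-E_i)\le C$ at those where $V_n>c'$.

Cut this region at $\xi=M'$, where $M'=O(M)$ is so large that $p\cdot x\ge2Mh$ beyond the cut. There $E\ge M^{-1}h^{1-\varsigma}$. Put
\[
c_n:=M^{-1}h^{1-\varsigma}\exp(-\mu(M'+1))=h\exp(M^2-O(M)).
\]
Then $E\ge c_n\psi$ at the nodes outside the cut region and within $h$ of it. At a negative minimum of $E-c_n\psi$ inside the region, we would have $E=o(1)$, hence $V_n>c'$, and the two row inequalities would give $c_n\le Ch^2$. So $E(x')\ge c_n(1-\exp(-\mu))$. Since $c_n/h\to\infty$, this contradicts \eqref{eq:deep}.
\end{proof}

We fix $R_0$ so that the proposition applies in every chart of the atlas.

\section{The exact solution}\label{app:B}

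We use the following interior theory for Bellman equations satisfying (H3) \cite{Wa,CKS}. The Dirichlet problem in an interior cylinder with continuous data has a continuous viscosity solution. Every continuous viscosity solution $v$ is classical. For some $\nu\in(0,1)$, its parabolic $C^{2+\nu}$ norm on $Q^-_{r/2}$ is at most $Cr^{-3}(1+\sup_{Q_r^-}|v|)$ when $Q_r^-$ is interior and $r\le1$.

\subsection{H\"older estimates}

\begin{lemma}[Oscillation decay]\label{lem:holder}
There are $\beta\in(0,1)$ and $\eta,C>0$ with the following property. Let $u$ be bounded and classical in the interior, and let its envelopes $u^*$ and $u_*$ be a subsolution and a supersolution of a local problem of size $A\le\eta$. Then, for $r\le R\le1$,
\[
\osc_{Q_r^-(X)}u\le C(r/R)^\beta\Bigl(\osc_{Q_R^-(X)}u+AR^2\Bigr).
\]
\end{lemma}

\begin{proof}
By rescaling and iteration, it suffices to find $\eta$ such that $0\le u\le1$ on $Q_1^-(X)$ and $A\le\eta$ imply $\osc_{Q^-_\eta(X)}u\le1-\eta$. If this fails for $\eta_n\to0$, recenter by Lemma~\ref{lem:zoom}. The extremal subsolutions $\limsup^*u_n$ and $\limsup^*(1-u_n)$ both attain their maximum $1$ at the limit of the centers. By Lemma~\ref{lem:smp}(ii), both equal $1$ on a small past cylinder. This contradicts the interior equicontinuity of $u_n$.
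\end{proof}

By scaling, the lemma holds with the same $C$ for any fixed $R>1$, once $A$ is small enough.

A \emph{relaxed subsolution} of \eqref{eq:hjb} is a bounded upper semicontinuous $u$ such that at each local maximum $X$ of $u-\varphi$, either $X\in\cD$ and $u\le g$, or \eqref{eq:visc} holds, with the terms in $\gamma_l$ omitted when $x\in\Ga$. Relaxed supersolutions are defined symmetrically. We decrease $\beta$ below if necessary.

\begin{lemma}[Attainment of the data]\label{lem:data}
Let $U$ be a discrete solution, or a relaxed subsolution, in which case put $\hb=0$. Then
\[
U(X)-g(X)\le C\bigl(\dist(X,\cD)+\hb\bigr)^\beta,
\]
where the distance is taken in $\|\cdot\|$ and $C$ depends also on $\sup U$.
\end{lemma}

\begin{proof}
Put $m(r):=\sup_{Q_r^-(X)}(U-g(X))$. By iteration, it suffices to find $\eta>0$ such that
\[
m(\eta r)\le(1-\eta)\max\{m(r),r/\eta\}\quad\text{whenever }r\le\eta\text{ and }\dist(X,\cD)+\hb\le\eta r .
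\]
If this fails for $\eta_n\to0$, rescale $U_n-g_n(X_n)$ with scale $r_n$ and amplitude $\max\{m(r_n),r_n/\eta_n\}$, setting it to $-\infty$ before the initial time. The rescaled data tend to $0$. By Proposition~\ref{prop:limit}, the upper limit $W\le1$ is an extremal subsolution above $\frac12$. It equals $1$ at the limit of the centers, and hence on a small past cylinder.

This is impossible if $X_n$ is within $\eta_nr_n$ of the initial time. Otherwise (H2) gives an open piece of a face in that cylinder that comes from the exit. Near it there are only PDE rows and data rows, so $W\equiv1$ satisfies the first alternative of \eqref{eq:ext} up to the face. The same holds for relaxed subsolutions. The test function $x_d-x_d^2$ gives a contradiction.
\end{proof}

\subsection{Existence}\label{app:exist}

We first check that constants satisfy the boundary condition. That is, no $q$ with $q\cdot x\ge0$ on $K$ has $\gamma_l^0\cdot q<0$ for all $l$. In codimension $1$ this is clear. In general $q\perp S$. Let $\epsilon\ge0$ be maximal with $q':=q-\epsilon p\ge0$ on $K$. Then $\gamma_l^0\cdot q'<0$ for all $l$, so $q'\ne0$, and by maximality $q'$ vanishes at some $y\in\partial K\setminus S$. This contradicts the statement for $K_y$.

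So $\pm A_0(1+t)$ are a relaxed supersolution and subsolution. By Perron's method \cite[Sec.~4]{CIL}, there is a largest relaxed subsolution $u$ between them, and $u_*$ is a relaxed supersolution.

In an interior past cylinder, solve the Dirichlet problems for continuous data decreasing to $u$. The solutions decrease to a classical solution $w\ge u$. Replacing $u$ by $w$ in the cylinder gives a relaxed subsolution between the barriers, so $u=w$. Thus $u$ is classical in the interior. It is continuous off $\cD$ by Lemma~\ref{lem:holder}, and it attains $g$ continuously by Lemma~\ref{lem:data}. Hence it is a solution.

\subsection{Lipschitz estimate on a face}

On the half-space $\{x_d\ge0\}$, the map $(x',x_d)\mapsto(x',0)+x_d\gamma(x',0)$ \emph{straightens} the reflection, in that the boundary condition becomes $\partial_du=0$. Along a flat sequence these maps converge in $C^3$ to a linear isomorphism. The straightened problems are therefore flat, with a new fixed ellipticity constant.

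\begin{lemma}\label{lem:lip}
In codimensions $0$ and $1$, a solution $v$ of a local problem of small size on $Q_1$, with $|v|\le1$, is $C$-Lipschitz for $\|\cdot\|$ on a fixed smaller cylinder.
\end{lemma}

\begin{proof}
Only the straightened half-space needs a proof, and we follow \cite{IL}. Fix an interior point $X_0$ near $0$. Let $\chi:=B((t-t_0)^2+|x-x_0|^2)$ and $\psi(r):=4\log(1+Lr)$, with $B$ large enough to localize. Suppose that
\[
v(t,x)-v(t,y)-\psi(|x-y|)-\chi(t,x)-\chi(t,y)
\]
has a positive maximum. There $r:=|x-y|$ satisfies $0<Lr<1$. If $x$ were on the face, the test function for $v$ at $x$ would have negative derivative in $x_d$, which is impossible. The same holds for $y$, so $v$ is classical at both points.

Choose a control by $(\star)$ and write $a=\sigma^2+\frac\lambda2I$. Apply the second-derivative test to the pairs of columns of $\sigma(x)$ and $\sigma(y)$, and, for the part $\frac\lambda2I$, to pairs of vectors that are mirror images across $(x-y)^\perp$. The Hessian of $\psi(|\cdot|)$ has norm at most $8L/r$, and $\psi''\le-L^2$. Subtracting the equations gives
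\[
0\le C(B)+CL+C(L/r)r^2-2\lambda L^2,
\]
which is false for large $L$. This gives the bound in space. Comparison with the strict barriers $v(X_0)\pm\bigl(C_1(r^2+|x-x_0|^2)^{1/2}+C_2(t-t_0)/r\bigr)$, followed by the choice $r^2=t-t_0$, gives the bound in time.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:C}

A \emph{comparison sequence} consists of uniformly bounded solutions $v_n$ of a flat sequence of local problems, functions $U_n$ attached to a second flat sequence at distance $\delta_n$ from the first, constants $c_n$, and bounded numbers $\ve_n>0$ with $\delta_n=o(\ve_n)$. It is of one of two kinds.
\begin{enumerate}
\item[(I)] The $U_n$ are uniformly bounded solutions.
\item[(II)] The $U_n$ are discrete subsolutions without data rows, $\hb_n\to0$, and $\ve_n=\hb_n^{o(1)}$.
\end{enumerate}
Its \emph{limit} is $W:=\limsup^*(U_n-v_n-c_n)/\ve_n$, and we always assume $W<+\infty$. We often drop the index $n$.

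\begin{proposition}[Linearization and tangential regularity]\label{prop:lin}
For every admissible cone:
\begin{enumerate}
\item[(L)] The limit of a comparison sequence is an extremal subsolution.
\item[(T)] A solution $v$ of a local problem of small size on $Q_1$, with $|v|\le1$, satisfies $|v(X+\zeta)-v(X)|\le C\|\zeta\|$ for $\zeta\in\Sigma$ on a fixed smaller cylinder.
\end{enumerate}
\end{proposition}

We prove both statements by induction on the codimension.

\subsection{Interior points and faces}

Here (T) is Lemma~\ref{lem:lip}. For (L), suppose that $W-\varphi$ has a strict local maximum at $0$ and \eqref{eq:ext} fails. We treat a face. In the interior, the function $\chi$ and the boundary cases below are omitted.

Straighten the reflection of $v_n$, so that the reflection of $U_n$ is $e_d+O(\delta)$ on the face. Then $\partial_d\varphi(0)<0$. After adding $\epsilon x_d-Mx_d^2$ to $\varphi$, we also have $\partial_t\varphi>\cM(D^2\varphi)$ for the new ellipticity constant. Choose $\mu$ with $\delta=o(\mu)$ and $\mu=o(\ve)$, and with $\mu=\hb^{o(1)}$ in kind (II). Let $\chi(0)=0$ and $\chi'(r)=\mu+\mu^{-2}\min\{r,\mu^3\}$. With $Y=(t',y)$, maximize
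\[
U(X)-v(Y)-\frac{|x-y|^2}{\mu}-\frac{(t-t')^2}{\mu^3}-\ve\varphi(X)+\ve\chi(y_d).
\]
Since $v$ is Lipschitz, a maximum point has $\|\hat X-\hat Y\|\le C\mu$, and the doubling changes the maximum by $O(\mu)=o(\ve)$. So $\hat X\to0$.

Suppose $\hat y_d<\mu^3$. Then $v$ is touched from below at $\hat Y$ by a function with bounded gradient, time derivative $O(1/\mu)$ and Hessian $\ve\mu^{-2}e_d\otimes e_d-2I/\mu$. Its derivative in $y_d$ is positive if $\hat y_d=0$. Since $\ve/\mu\to\infty$, this violates the supersolution condition. So $\hat y_d\ge\mu^3$, and $v$ has $C^{2+\nu}$ norm at most $C\mu^{-9}$ on a cylinder of radius $c\mu^3$ about $\hat Y$. We may replace the convex function $\chi$ by its tangent at $\hat y_d$.

The vector $P:=2(\hat x-\hat y)/\mu+\ve\nabla\varphi(\hat X)$ is bounded, and
\begin{equation}\label{eq:P}
P=\nabla v(\hat Y)+O(\ve),\qquad P_d\le2\hat x_d/\mu-c\ve .
\end{equation}
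In kind (I), this and the boundary condition of $U$ exclude $\hat x_d=0$, so $U$ is classical at $\hat X$.

In both kinds, choose a control by $(\star)$. Let $a'$ and $a$ be its diffusion matrices for $U$ at $\hat X$ and for $v$ at $\hat Y$, and put $G:=a^{1/2}(a')^{-1/2}=I+O(\mu)$. Substitute $Y=\hat Y+(t-\hat t,G(x-\hat x))$ in the functional. This gives a function $\psi$ touching $U$ from above at $\hat X$, with $C^{2+\nu}$ norm at most $C\mu^{-9}$, such that at $\hat X$
\[
\nabla\psi=P,\qquad\partial_t\psi=\partial_tv(\hat Y)+\ve\partial_t\varphi,\qquad
\tr(a'D^2\psi)=\tr(aD^2v(\hat Y))+\ve\tr(a'D^2\varphi)+O(\mu).
\]
In kind (II), the stencil lies in the cylinder where $\psi$ is defined, and the truncation error of $\psi$ is $O(\hb^\nu\mu^{-9})=o(\ve)$. A wall row would give $P_d\ge-o(\ve)$ with $\hat x_d=O(h)$, against \eqref{eq:P}. So the row is of type (P).

In both kinds, we subtract the two linear inequalities. With $A$ the larger of the two sizes,
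\[
\ve\bigl(\partial_t\varphi-\tr(a'D^2\varphi)\bigr)\le C(\mu+\delta+A\ve)+o(\ve)=o(\ve),
\]
which is a contradiction.

\subsection{The edge}

\begin{lemma}[Edge lemma]\label{lem:edge}
Let $K$ have codimension at least $2$, and assume \textup{(L)} off $\Sigma$. Consider a comparison sequence such that, near $0$,
\begin{equation}\label{eq:coarse}
|v_n(X+\zeta)-v_n(X)|\le L_n(\|\zeta\|+\sigma_n)\quad(\zeta\in\Sigma),\qquad L_n\ge1,\qquad L_n(\delta_n+\sigma_n)=o(\ve_n).
\end{equation}
In kind \textup{(II)}, let $L_n$ be constant and $\sigma_n=0$. If $W-\varphi$ has a finite local maximum at $0$, then $\gamma_l^0\cdot\nabla\varphi(0)\ge0$ for some $l$.
\end{lemma}

\begin{proof}
Suppose that the maximum is strict and $\gamma_l^0\cdot\nabla\varphi(0)<0$ for all $l$.

\emph{Step 1: two constants.} There is $\theta\in(0,\frac12)$ for which no triple $(W',V,m)$ has all the following properties. The functions $W'$, $V$ and $-V$ are extremal subsolutions on $Q_1^-$. Moreover, $|V|\le1$, $V$ satisfies the estimates of Lemma~\ref{lem:holder} with $A=0$, $m\in[0,1]$, and
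\begin{equation}\label{eq:triple}
V(0)=0\le W'(0),\qquad W'\le\theta V^+-V^--(1-\theta)m\,p\cdot x,\qquad\osc_{Q^-_{1/2}}V+\frac m2\ge\frac18 .
\end{equation}
Otherwise, a limit would give such a triple with $\theta=0$. By Lemma~\ref{lem:smp}, we would have $W'+m\,p\cdot x\equiv0$, hence $m=0$ and $V\ge0$, and hence $V\equiv0$. This violates the last inequality.

Next let $B_*:=\{-2<t<-1,\ |x-3e|<c\}$, with $c<1$ so small that this cylinder is interior. Let $C_*$ be the constant of Lemma~\ref{lem:smp}(iv) for $B_*$, with $t_0=0$, $I=(-3,1)$, $D=(K\cap B(0,4))\setminus S$, and $E$ the set of unit vectors in $K\cap S^\perp$. Define
\[
\cC:=[-R^2,1]\times(K\cap\overline{B(0,R)}),\qquad\cC(Z,r):=Z+r\circ\cC .
\]
The constant $R\ge4$ is fixed in Step 5, in terms of $C_*$ and the constants of Lemma~\ref{lem:holder} only.

\emph{Step 2: the penalization.} Let $A$ bound the sizes of both problems. Choose $\tau=\tau_n\to0$ so slowly that $A=o(\tau)$ and $L(\delta+\sigma)=o(\tau^3\ve)$. Put
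\[
\Lambda:=L/\tau,\qquad\kappa_0:=\tau^2\ve/L,\qquad\kappa(r):=\min\{1-\theta,\ \kappa_0r^{-\tau^2}\},\qquad\kappa(0):=1-\theta .
\]
In kind (II) we also take $\tau$ so slow that $\tau$ and $\kappa_0^{1/\tau^2}$ are $\hb^{o(1)}$. Then
\begin{equation}\label{eq:params}
\kappa_0\Lambda=o(\ve),\qquad\delta+\sigma=o(\tau\kappa_0),\qquad L+\ve=o(\Lambda).
\end{equation}

Let $\ell(Z)$ be the minimum of $v(Z')+2L\|Z'-Z\|$ over $Z'$ in a fixed closed neighborhood of $0$ in $\Sigma$. The function $\ell$ is $2L$-Lipschitz, and by \eqref{eq:coarse} the minimum is attained within distance $\sigma$ of $Z$. For $X=Z+y$ and $\zeta\in\Sigma$ with $\|\zeta\|\le\sigma$, set
\[
\tilde v:=v(X+\zeta)+2L\|\zeta\|-\ell(Z),\qquad
O:=\osc_{\cC(Z+\zeta,|y|)}v\ +\osc_{\cC(Z,|y|)}U,
\]
where the oscillation of $U$ is omitted in kind (II). On $\Sigma$ we have $\tilde v\ge0$, with equality for an optimal $\zeta$. In kind (II), $\zeta=0$ and $\tilde v=v(X)-v(Z)$. Maximize
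\begin{equation}\label{eq:Phi}
\Phi(X,\zeta):=U(X)-\ell(Z)-\tilde v-\ve\varphi(X)+\kappa(|y|)\bigl(|\tilde v|+\tau O+\Lambda\,p\cdot y\bigr)
\end{equation}
over such $\zeta$ and over $X$ in a small fixed closed cylinder about $0$.

By Lemma~\ref{lem:holder} and \eqref{eq:coarse}, $|\tilde v|+O\le C(|y|^\beta+L\sigma)$. Since $\kappa(r)r^\beta\le\kappa_0$ for $r\le1$, we get $\Phi=U-v-\ve\varphi+o(\ve)$ uniformly. So along a subsequence the maximum points $(\hat X,\zeta)$ satisfy $\hat X\to0$. Write $\hat X=\hat Z+\hat y$, $\rho:=|\hat y|$ and $v_\zeta:=v(\cdot+\zeta)$.

\emph{Step 3: the maximum is not next to the edge.} Let $\rho_0:=0$ in kind (I) and $\rho_0:=\hb^{1/2}$ in kind (II), and suppose $\rho\le\rho_0$. Then $\tilde v(\hat Z,\zeta)=0$. In kind (I), this holds because $\kappa(0)<1$ makes the maximizing $\zeta$ optimal. Put $Z^*:=\hat Z+(\rho_0^2,0)$ and
\[
N(r):=\osc_{Q_r^-(Z^*)}v_\zeta+\Lambda r .
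\]
There is $r=r_n\to0$ with $N(r)\le8N(r/2)$ and $\kappa=1-\theta$ on $[0,r]$. In kind (I), failure at all small $r$ would give $N(r)=O(r^3)$. In kind (II), we can take $\hb^{1/3}\le r\le\hb^{1/10}$, since failure on that range would give $\Lambda\hb^{1/3}\le C\Lambda\hb^{7/10}$.

Rescale $U-U(\hat X)$ and $v_\zeta-v_\zeta(\hat Z)$ at $Z^*$, with scale $r$ and amplitude $N(r)$. Let $W'$ be the upper limit of the first and $V$ the locally uniform limit of the second, and let $m:=\lim\Lambda r/N(r)$. Since $\rho_0/r\to0$, Lemma~\ref{lem:holder} shows that $|\tilde v|$, $O$ and $\Lambda\rho$ are $o(N(r))$ at $\hat X$. By \eqref{eq:params}, the variations of $\ell$ and $\ve\varphi$ on the cylinder are also $o(N(r))$. The inequality $\Phi(X,\zeta)\le\Phi(\hat X,\zeta)$ therefore gives
\[
W'-V+(1-\theta)(|V|+m\,p\cdot x)\le0,
\]
and \eqref{eq:triple} follows. By Proposition~\ref{prop:limit}, or by stability in kind (I), $W'$ is an extremal subsolution, also on $\Sigma$. This contradicts Step 1. Hence $\rho>\rho_0$.

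\emph{Step 4: linearization at scale $\rho$.} Put
\[
\hat\kappa:=\kappa(\rho),\qquad N:=O(\hat X,\zeta)+\Lambda\rho,\qquad m:=(\hat\kappa\Lambda+\ve)\rho,\qquad\eta:=m+\tau\hat\kappa N,
\]
and choose $\iota=\pm1$ with $\iota\tilde v\ge0$ at $\hat X$. On $\cC$, define
\[
V_n(X):=\frac{v_\zeta(\hat Z+\rho\circ X)+2L\|\zeta\|-\ell(\hat Z)}N,\qquad
\tilde U_n(X):=\frac{U(\hat Z+\rho\circ X)-U(\hat X)}N .
\]
The point $\hat X$ becomes $(0,\hat y/\rho)$, which converges to some $X_*\notin\Sigma$. We have $V_n(0)\ge0$, $\osc_\cC V_n\le1$, and $\tilde v/N=V_n+O(\tau)$. In kind (II), $V_n(0)=0$. In kind (I) with $\iota=1$, compare the maximum with the value of $\Phi$ at $\hat Z$ and an optimal shift. This gives
\begin{equation}\label{eq:foot}
(1-\hat\kappa)V_n(0,\hat y/\rho)\le-\tilde U_n(0)+C(\tau+m/N).
\end{equation}
Since $1-\hat\kappa\ge\theta$ and $m\le2N$, the functions $V_n$ are bounded on $\cC$ in every case. So are the $\tilde U_n$ in kind (I).

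The functions $\tilde U_n$ and $(1-\iota\hat\kappa)V_n$ belong to flat sequences of problems at distance $O(\delta+\sigma+\hat\kappa A)=o(\tau\hat\kappa)$. Here multiplication by $1-\iota\hat\kappa>0$ changes only $f$. Moreover $\tau\kappa_0\le\tau\hat\kappa\le\eta/N\le3$, and in kind (II) the rescaled mesh is at most $\hb^{1/2}$. So these functions form a comparison sequence with parameter $\eta/N$. Define
\[
\Psi_n:=\frac N\eta\bigl(\tilde U_n-(1-\iota\hat\kappa)V_n\bigr)+q_n\cdot x+\mathrm{const},\qquad
q_n:=\frac\rho\eta\bigl(\hat\kappa\Lambda p-\ve\nabla\varphi(0)\bigr),
\]
where the constant makes $\Psi_n(0,\hat y/\rho)=0$.

On compact subsets of $\cC\setminus\Sigma$, the weight in \eqref{eq:Phi} is $\hat\kappa(1+O(\tau^2))$. Replacing it by $\hat\kappa$ in front of $|\tilde v|+\Lambda p\cdot y$ costs $O(\tau^2\hat\kappa N)=o(\eta)$. The variation of $\hat\kappa\ell$ is $O(\hat\kappa L\rho)=o(\eta)$, and linearizing $\ve\varphi$ costs $o(\ve\rho)=o(\eta)$. With $|\tilde v|=\iota\tilde v+2(\iota\tilde v)^-$, maximality at fixed $\zeta$ therefore gives
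\begin{equation}\label{eq:key}
\Psi_n\le\frac{\tau\hat\kappa N}\eta\Bigl(1-\frac O{2N}-\frac{2(\iota\tilde v)^-}{\tau N}\Bigr)+o(1)
\end{equation}
locally uniformly on $\cC\setminus\Sigma$. Here $O$ and $\tilde v$ are evaluated at $(\hat Z+\rho\circ X,\zeta)$.

Let $q_n\to q$ and $\tau\hat\kappa N/\eta\to\omega\in[0,1]$. Then $\gamma_l^0\cdot q\ge0$ for all $l$, strictly if $\omega<1$. By (L) off $\Sigma$ and Lemma~\ref{lem:smp}(iii), $\Psi:=\limsup^*\Psi_n$ is an extremal subsolution in the open cylinder, off $\Sigma$. It satisfies $\Psi\le\omega$ and $\Psi(X_*)\ge0$, and these properties persist along further subsequences.

If $\omega=0$, then $\Psi\equiv0$ for $t\le0$, against Lemma~\ref{lem:smp}(iii). So $\omega>0$. Consequently $m=O(\tau\hat\kappa N)$, and
\begin{equation}\label{eq:norm}
\eta/N\to0,\qquad\Lambda\rho/N\to0,\qquad O(\hat X,\zeta)/N\to1 .
\end{equation}

\emph{Step 5: rigidity.} Apply Lemma~\ref{lem:smp}(iv) to $\Psi/\omega$. By \eqref{eq:key}, along a subsequence there are points of $B_*$ at which $O\le(2C_*+3)N$. In the rescaled variables, the cylinder attached to such a point contains $[-3R^2,2]\times(K\cap B(0,3R/2))$.

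By Lemma~\ref{lem:holder}, $V_n\to V$ uniformly on $\cC$, and in kind (I) also $\tilde U_n\to\tilde U$. The same lemma shows that, at each fixed $x$, the limits vary by at most $C(2C_*+3)R^{-\beta}$ over $0\le t\le1$, with $C$ independent of $R$. We fix $R$ so that this is less than $1/8$. By \eqref{eq:norm}, we then reach a contradiction if we show that $V$, and in kind (I) also $\tilde U$, is constant on $\cC\cap\{t\le0\}$.

By Lemma~\ref{lem:smp}(iv), $\Psi$ is finite on a dense subset of $\cC\cap\{t<0\}$. At such points, \eqref{eq:key} and $\tau\to0$ give $\iota V\ge0$. In kind (I), $\eta/N\to0$ shows also that $\tilde U-(1-\iota\kappa_*)V$ equals its value at $X_*$ there, where $\kappa_*:=\lim\hat\kappa\le1-\theta$. By continuity, both statements hold on all of $\cC\cap\{t\le0\}$.

We claim $V(0)=0$. In kind (II) this is known. If $\iota=-1$, it follows from $V_n(0)\ge0$. In kind (I) with $\iota=1$, \eqref{eq:foot} and $\tilde U(X_*)=0$ give
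\[
(1-\kappa_*)V(X_*)\le-\tilde U(0)=(1-\kappa_*)\bigl(V(X_*)-V(0)\bigr),
\]
so $V(0)\le0$, and the claim follows. The extremal subsolution $-\iota V$ thus attains its maximum over $\{t\le0\}$ at $0$. Hence $V\equiv0$ for $t\le0$, and in kind (I) $\tilde U$ is constant there too.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lin}}

Let $K$ have codimension at least $2$, and assume (L) and (T) in smaller codimensions. Since $S_y\supset S$, the estimate (T) holds locally uniformly off $\Sigma$.

For $\epsilon\in(0,1]$ let $\varpi(r):=r+\epsilon r^\beta$. Let $E$ be the least constant such that
\[
|v'(X+\zeta)-v'(X)|\le E\,\varpi(\|\zeta\|)\qquad(X,X+\zeta\in Q_1,\ \zeta\in\Sigma)
\]
for all rescalings $v'=v(Z+r\circ\cdot)$ with $Z\in\Sigma$ and $Q_{4r}(Z)\subset Q_1$. It is finite by Lemma~\ref{lem:holder}. To prove (T), it suffices to bound $E$ independently of $\epsilon$ for problems of small size.

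Suppose $E\to\infty$ along a flat sequence. Choose $v'$, $X$ and $\zeta\neq0$ with
\[
v'(X+\zeta)-v'(X)\ge\ve:=\tfrac12E\,\varpi(\|\zeta\|).
\]
Then $\ve\le2$ and $\|\zeta\|=o(\ve)$. On $Q_2$, the function $v'$ has tangential modulus $(4E+C)\varpi\le5E\varpi$. Near $\Sigma$ this follows from the definition of $E$ at a quarter of the scale, and away from $\Sigma$ from the induction hypothesis.

Let $A\to0$ be a positive bound for the sizes, and put $\sigma:=A\|\zeta\|$ and $L:=5E\varpi(\sigma)/\sigma$. By concavity, $5E\varpi(r)\le L(r+\sigma)$. The translate $U:=v'(\cdot+\zeta)$ solves a problem at distance $\delta\le C\sigma$, and $L\sigma\le10A^\beta\ve$. So $(U,v')$ is a comparison sequence of kind (I) satisfying \eqref{eq:coarse}.

By Lemma~\ref{lem:edge} and (L) off $\Sigma$, its limit $W\le10$, with $c_n=0$, is an extremal subsolution on $Q_2$. It is at least $1$ somewhere. It vanishes off $\Sigma$, because $\|\zeta\|=o(\ve)$ and (T) holds there. This contradicts Lemma~\ref{lem:smp}(i) and proves (T).

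By (T), every comparison sequence satisfies \eqref{eq:coarse} near each point of $\Sigma$, with constant $L$ and $\sigma=0$. Lemma~\ref{lem:edge} then gives (L) on $\Sigma$.\qed

\subsection{Uniqueness and the error bound}

Existence was proved in Appendix~\ref{app:exist}. Suppose two solutions satisfy $\sup(u'-u)>0$. For small $\eta>0$, the function $u'-u-\eta/(T+1-t)$ has a positive maximum off $\cD$. Rescale there, with scales $r_n\to0$ and amplitude $1$, and take $\ve_n=r_n^2$ and $c_n$ the value of $u'-u$ at that point. This is a comparison sequence of kind (I) with $\delta_n=0$. Its limit satisfies $W(0)=0$ and $W\le\eta't$ for some $\eta'>0$. This contradicts (L) and Lemma~\ref{lem:smp}(ii).

Suppose the error bound fails. Then for each $n$ there are data and a scheme, with the given constants, whose error exceeds $n\hb_n^{1/n}$. The errors are bounded by \eqref{eq:stab}, so $\hb_n\to0$ and the errors are $\hb_n^{o(1)}$. By symmetry, we may assume that they are attained by $U-u$.

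Let $X_n$ maximize $\exp(-t)(U-u)$ over the grid, and put $E_n:=(U-u)(X_n)=\hb_n^{o(1)}$. Lemma~\ref{lem:data}, applied to $U$ and $-u$, gives $\dist(X_n,\cD)=\hb_n^{o(1)}$. Put $r_n:=\dist(X_n,\cD)/|\log\hb_n|$, and rescale $U$ and $u$ at the time of $X_n$ with scale $r_n$ and amplitude $1$, recentering by Lemma~\ref{lem:zoom}.

No data row remains in a bounded set. With $c_n=E_n$ and $\ve_n=E_nr_n^2$, we obtain a comparison sequence of kind (II) with $\delta_n=0$. By maximality, its limit satisfies $W\le t$, and $W=0$ at a point with $t=0$. By (L) and Lemma~\ref{lem:smp}(ii), $W\equiv0$ for $t\le0$, which is a contradiction.\qed

\section{Proof of Theorem~\ref{thm:polygon}}\label{app:D}

Put the origin at the vertex where side $l$ ends and side $l+1$ begins. Let $(r,\phi)$ be polar coordinates of $a^{-1/2}x$, with side $l+1$ at $\phi=0$ and side $l$ at $\phi=\phi_1<2\pi$. In these coordinates $\tr(aD^2)$ is the Laplacian. Decompose $n$ along $an$ and $\tau$, and use $n\cdot an=(\det a)\,\tau\cdot a^{-1}\tau$. With $T_l':=\sqrt{\det a}\,T_l$, the normal derivatives on the two sides become positive multiples of
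\begin{equation}\label{eq:polar}
r^{-1}\partial_\phi+T_{l+1}'\partial_r\quad\text{at }\phi=0,\qquad
-r^{-1}\partial_\phi-T_l'\partial_r\quad\text{at }\phi=\phi_1 .
\end{equation}

(i) The harmonic function $-\log r+T_l'\phi$ is annihilated by both operators in \eqref{eq:polar}. Compose it with a smooth nonnegative function that vanishes below a large level and is affine and increasing above a larger one, and sum over the vertices. This gives $\Psi\ge0$ that tends to $+\infty$ at the vertices, has zero normal derivative, and satisfies $|\tr(aD^2\Psi)|\le C_1$.

Off the vertices the rows are consistent, so the bounded function $\overline u:=\limsup^*U$ is a viscosity subsolution there \cite{BS}. The proof of Lemma~\ref{lem:data} is local and does not use (H5) away from $\Gc$, so $\overline u\le g$ at the initial time, off the vertices. For positive times, $u$ is classical up to the open sides \cite{CM}.

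Suppose $\overline u-u-\eta(\Psi+(C_1+1)t)$ has a positive maximum. It lies at a positive time and off the vertices. By Lemma~\ref{lem:smp}(ii), it is also attained at an interior point, where the strict differential inequality gives a contradiction. Letting $\eta\to0$ gives $\overline u\le u$ off the vertices. The lower limit is treated in the same way.

(ii) The sides are ordered cyclically, so $T_{l+1}<T_l$ at some vertex. Choose $|\phi_0|<\pi/2$ with $T'_{l+1}<2\tan\phi_0<T'_l$, and put
\[
\psi:=r^\epsilon\cos(\phi_0+2\epsilon\phi).
\]
For small $\epsilon>0$ we have $\psi\ge cr^\epsilon$ and $\Delta\psi=-3\epsilon^2r^{-2}\psi$. Both derivatives of $\psi$ in \eqref{eq:polar} are at most $-cr^{\epsilon-1}$.

Take $g=|x|$. Start from the scheme of Proposition~\ref{prop:rows}, with a mesh parameter $h_0$ proportional to the fill distance. Fix a PDE node $x_*$ within $O(h_0)$ of the vertex. For a large constant $R$, let every other node of $B(0,Rh_0)$ copy $x_*$. The new scheme satisfies (H4) with $h=Rh_0$. The stencil of $x_*$ consists of its own copies, so $U=g(x_*)\le Rh_0$ in this ball at all positive times.

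Let $r_0$ be small and fixed. At a node with $Rh_0\le|x|\le r_0$, the truncation error of $\psi$ is $O(h_0|x|^{\epsilon-3})$ for a PDE row and $O(h_0|x|^{\epsilon-2})$ for a wall row. So $\psi$ is a strict discrete supersolution there if $R$ is large. By \eqref{eq:stab} and the discrete maximum principle,
\[
U\le C\psi+Rh_0\qquad\text{on }B(0,r_0),
\]
at all times, with $C$ independent of $h_0$ and $\Delta t$.

On the other hand, $u\ge0$, since by Theorem~\ref{thm:main} it is a limit of nonnegative discrete solutions. If $u(t,0)=0$ for some $t>0$, then Lemma~\ref{lem:smp}(ii) applied to $-u$ would make $g$ vanish near $0$. So $u(t,0)>0=\psi(0)$. By continuity, $\limsup^*U\le C\psi<u$ on a neighborhood of $(t,0)$.\qed

\end{document}
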